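# Posterior Sampling and the Price of Delays in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose trajectories reach a reinforcement learning algorithm about $D$ episodes late. For horizon $H$, $S$ states and $A$ actions, the regret bounds of standard optimistic algorithms then grow by $H^2SAD$. Smaller penalties have so far required algorithms designed around the delays. We ask whether the factor $SA$ is the cost of planning from whatever feedback has arrived, or the cost of optimism. It is the cost of optimism. For every prior, ordinary posterior sampling has Bayesian regret with the minimax leading term and a delay penalty of order $HD\lceil H/\max\{1,\log_{SA}D\}\rceil$. This penalty is at most $H^2D$, does not grow with the number of episodes, and is tight up to a constant. When $S$ is polynomial in $A$, no algorithm improves on it by more than a constant. In contrast, optimistic value iteration can be forced to pay order $H^2SAD$, whatever its bonuses on visited state-action pairs and however often it updates.

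## 1 Introduction

In episodic reinforcement learning (RL), a learner repeatedly chooses a policy, runs it for $H$ steps and learns from the trajectory. Most regret guarantees assume that each trajectory is on hand before the next episode begins. In a clinical trial, or on a fleet of devices, many further episodes start while a trajectory is still in transit.

Howson, Pike-Burke and Filippi (2021) studied the simplest response: keep a standard base algorithm and give it the feedback that has arrived. For optimistic model-based algorithms, they proved that delays $\tau$ add a term to the regret. Their best such term is of order $H^2SA\,\mathbb E[\tau]$. This is what a learner would pay if it waited one full delay for each of the $HSA$ state-action-step triples in turn.

There are two possible reasons for such a penalty. A base algorithm sees only the observed counts, so it cannot know which experiments are already under way, and this alone might force it to repeat them. Alternatively, the repetition might be caused by optimism. We show that the second explanation is the right one.

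### 1.1 Related Work

For bandits, Lancewicki et al. (2021) showed that the delay penalty of UCB can grow with the number of arms, while that of successive elimination need not. We follow them in measuring delays by quantiles. Chapelle and Li (2011) observed that Thompson sampling tolerates delays well, and Wu and Wager (2022) and Qin and Russo (2022) gave guarantees. Qin and Russo analyse the inverse posterior probability of the optimal arm, and we borrow this idea in Lemma 5. It is not sufficient in RL, because a policy need not reach the states that its sampled model predicts.

For tabular RL, Lancewicki et al. (2022) obtain a penalty of $H^2S\tau_{\max}$ through explicit exploration, given the maximal delay. The best published penalty we know of is $H(H+\log\log K)D$ over $K$ episodes, due to Yang et al. (2023). They run the batched policy elimination algorithm of Zhang et al. (2022) and extend each batch until enough feedback arrives. Zhang et al. also prove that $\Omega(H/\log_AK)$ batches are necessary. We adapt that lower bound, and we use their observation that a frequently seen transition is known to a small relative error.

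Posterior sampling for RL is due to Strens (2000) and was analysed by Osband et al. (2013). Without delays, Goo and Hong (2026) establish the minimax leading order of its Bayesian regret for arbitrary priors. Chen et al. (2022) study concurrent versions under Dirichlet priors. With delays, Kuang et al. (2023) analyse a value-based variant for linear MDPs, whose penalty becomes $H^2S^2A^2\,\mathbb E[\tau]$ in the tabular case. Thus, the existing bounds for delayed RL rank posterior sampling below optimism.

### 1.2 Contributions

For a delay scale $D$ and a base $b\ge2$, define
$$J_b=\left\lceil \frac{H}{\max\{1,\log_b D\}}\right\rceil\le H .$$

Our main result is that posterior sampling has a delay penalty of $O(HDJ_{SA})$ for every prior (Theorem 1). The algorithm knows nothing about the delays, which may have infinite mean. The proof follows a single trajectory of the optimal policy that is never played. It shows that the learner waits for feedback only $O(J_{SA})$ times along this trajectory.

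This penalty is tight for posterior sampling, and every algorithm pays $\Omega(HDJ_A)$ (Theorem 2).

Finally, optimistic value iteration pays $\Omega(H^2SAD)$ (Theorem 3). The penalty of Howson et al. is therefore tight for these algorithms, up to logarithms.

## 2 Preliminaries

We consider an episodic Markov decision process with $S\ge2$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. A random initial state can be handled by adding one step. We call $x=(h,s,a)$ a *triple* and $e=(x,s')$ an *edge*. As in Howson et al., the rewards $R(x)\in[0,1]$ are known.

A *model* $Q$ assigns a next-state distribution $Q(\cdot|x)$ to each triple. We write $Q(e)=Q(s'|x)$ and $Qv(x)=\sum_{s'}Q(s'|x)v(s')$. Policies are deterministic and Markov, although an algorithm may choose them at random. Let $V_h^{Q,\pi}$ be the value function of $\pi$ in $Q$, and let $V^Q_h$ be the optimal one. Let $\pi^Q$ be a policy that is optimal from every step and state, chosen measurably in $Q$. For $x$ at step $h$, let $\sigma_Q^2(x)$ be the variance of $V^Q_{h+1}$ under $Q(\cdot|x)$.

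The true model $P$ is drawn from a prior $\Pi$, which may correlate the triples arbitrarily. In episode $k$, the learner plays $\pi_k$ and generates a trajectory $Z_k$. The Bayesian regret is
$$\mathfrak{BR}_K=\sum_{k=1}^K\rho_k,\qquad \rho_k=\mathbb E\big[V_1^P(s_1)-V_1^{P,\pi_k}(s_1)\big].$$
Without delays, the minimax regret is $\Omega(\sqrt{H^3SAK})$ for large $K$ (Domingues et al., 2021). Throughout, $\lesssim$ and $\gtrsim$ hide only absolute constants.

### 2.1 Model-Based Base Algorithms

A base algorithm maps triple counts $N(x)$ and edge counts $M(e)$ to a policy. Let $\hat P(s'|x)=M(x,s')/\max\{1,N(x)\}$.

*Optimistic value iteration* sets $\tilde V_{H+1}=0$, computes
$$\tilde V(x)=(H-h+1)\wedge\big(R(x)+\hat P\tilde V_{h+1}(x)+\beta(x)\big),\qquad \tilde V_h(s)=\max_a\tilde V(h,s,a),\tag{1}$$
and returns a greedy policy. We require only that $\beta(x)\ge0$, and that $\beta(x)=H-h$ when $N(x)=0$. The bonuses and the tie-breaking may otherwise be random and history-dependent. This includes the recursion of Howson et al. whenever their bonus constants satisfy $B_1+B_2\ge H$.

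*Posterior sampling* draws $Q$ from the distribution proportional to $\Pi(dQ)\prod_eQ(e)^{M(e)}$ and returns $\pi^Q$.

## 3 Delayed Feedback

The trajectory $Z_i$ is available in episode $k$ if and only if $i+\tau_i<k$, where $\tau_i\in\{0,1,\dots,\infty\}$.

**Assumption 1.** The sequence of delays is independent of $P$ and of the randomness in the transitions and the algorithm. For some integer $D\ge1$ and some $q\in(0,1]$,
$$\mathbb P(\tau_k<D\mid\tau_1,\dots,\tau_{k-1})\ge q\quad\text{for all }k.$$

Independent and identically distributed delays with finite mean satisfy this with $q=1/2$ and $D=\lfloor2\mathbb E[\tau]\rfloor+1$. A group of $D$ agents who pool their data after each round satisfies it with $q=1$.

Let $N'_k(x)$ and $M'_k(e)$ count the visits in the trajectories available in episode $k$, and let $\hat P_k$ be the resulting estimate. We use two filtrations:

- $\mathcal F_k$ is generated by the indices, delays and trajectories of the available episodes.
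- $\mathcal G_k\supseteq\mathcal F_k$ is generated by $P$ and by the policies, trajectories and delays of all episodes before $k$.

### 3.1 Confidence Sets and Known Edges

The following quantities appear only in the analysis:
$$L=\log(5HS^2AK^2),\qquad \eta=\frac1{8H},\qquad m=40H^2L,\qquad \kappa=\frac{H^2SL^2}{q}.$$
Let $\mathcal C_k$ be the set of models $Q$ such that, for every $x=(h,s,a)$ with $N=N_k'(x)\ge1$ and every $s'$,
$$|\hat P_k(s'|x)-Q(s'|x)|\le\sqrt{\frac{2Q(s'|x)L}{N}}+\frac LN,\qquad |(\hat P_k-Q)V^Q_{h+1}(x)|\le\sigma_Q(x)\sqrt{\frac{2L}{N}}+\frac{HL}{N}.\tag{2}$$
By the AM–GM inequality, the first condition implies
$$|\hat P_k(s'|x)-Q(s'|x)|\le\eta\,Q(s'|x)+\frac{5HL}{N}.\tag{3}$$
Let $p_j(x)$ and $p_j(e)$ be the probabilities, given $\mathcal G_j$, that $Z_j$ contains $x$ and $e$ respectively.

**Lemma 1.** *Suppose each $\pi_k$ is computed from the observed counters and fresh randomness. There is an event $\mathcal E$ of probability at least $1-1/K$ on which $P\in\mathcal C_k$ for all $k\le K$ and, for all $x$, $e$ and $k\le K-D$,*
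$$N'_{k+D}(x)\ge\frac q2\sum_{j\le k}p_j(x)-L,\qquad M'_{k+D}(e)\ge\frac q2\sum_{j\le k}p_j(e)-L.$$

*Proof.* See Appendix A.1. ∎

We call an edge $e=(x,s')$ *known* in episode $k$ if $M'_k(e)\ge m$ and $N'_k(x)\ge Sm$. A known edge remains known. As in Zhang et al. (2022), all plausible models give similar probabilities to paths of known edges.

**Lemma 2.** *If $Q,Q'\in\mathcal C_k$ and the edges $e_1,\dots,e_j$ are known in episode $k$, with $j\le H$, then $\prod_iQ(e_i)\le2\prod_iQ'(e_i)$.*

*Proof.* On a known edge, $5HL/N=\eta m/N\le\eta\hat P_k(e)$. By (3), $Q(e)$ and $Q'(e)$ are both within a factor $(1+\eta)/(1-\eta)\le1+2/(7H)$ of $\hat P_k(e)$. The ratio of the products is therefore at most $\exp(4/7)<2$. ∎

## 4 Base Algorithms Under Delayed Feedback

We now give both base algorithms the observed counters and compare their penalties.

### 4.1 Posterior Sampling

Algorithm 1 combines posterior sampling with the active updating of Howson et al. The only change is that it draws a new sample even when no feedback has arrived.

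> **Algorithm 1: Posterior Sampling with Active Updating**
>
> **Input.** A prior $\Pi$.
>
> For $k=1,\dots,K$:
> 1. Update the observed counters $N'_k$ and $M'_k$.
> 2. Draw $P_k$ from $\Pi_k(dQ)\propto\Pi(dQ)\prod_eQ(e)^{M_k'(e)}$.
> 3. Play $\pi_k=\pi^{P_k}$.

Given $\mathcal F_k$, the models $P$ and $P_k$ are independent with law $\Pi_k$. We verify this in Appendix A.1.

**Theorem 1 (Posterior Sampling).** *Under Assumption 1, for every prior and every integer $\ell\ge1$, Algorithm 1 satisfies*
$$\mathfrak{BR}_K\le227\sqrt{\frac{H^3SAKL}{q}}+H\left\lceil\frac H\ell\right\rceil\Big(20D+7000\,\kappa\,(SA)^\ell\Big).\tag{4}$$
*In particular,*
$$\mathfrak{BR}_K\lesssim\sqrt{\frac{H^3SAKL}{q}}+HDJ_{SA}+H^2\kappa\,(SA+\kappa).\tag{5}$$

The integer $\ell$ is not an input to the algorithm. Taking $\ell=1$ gives the penalty $20H^2D$ and a lower-order term $O(H^4S^2AL^2/q)$.

The proof uses a *reference trajectory* $Z=(x_1,\dots,x_H,s_{H+1})$. It is generated by $\pi^P$ in $P$, independently of everything else given $P$, and the learner never sees it. Its *frontier* $f_k$ is the first step whose edge is not known in episode $k$, with $f_k=H+1$ if there is none. The frontier is non-decreasing in $k$.

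A *segment* $w$ is a sequence of triples at consecutive steps. Let $Q(w)$ be the product of the probabilities of the transitions between them, so $Q(w)=1$ for a single triple. If $w$ ends in $x$, let $(w,s')$ be its extension by the edge $(x,s')$, and let $Q(w,s')=Q(w)Q(s'|x)$.

Suppose $w$ starts at step $h$ in state $s$. If $\pi$ agrees with every action in $w$, let $g_k(w;Q,\pi)$ be the probability that $\pi$, run in $Q$, reaches $s$ at step $h$ using only edges known in episode $k$. Otherwise let it be zero. Define
$$\nu_k(w)=\int_{\mathcal C_k}g_k(w;Q,\pi^Q)\,\Pi_k(dQ)\in[0,1],\qquad\Lambda_k(w)=\sum_{j\le k}\nu_j(w).$$
Both are $\mathcal F_k$-measurable. The next lemma says that $\nu_k(w)$ governs both the chance that the reference trajectory uses $w$ and the rate at which the learner attempts $w$.

**Lemma 3.** *Let $w$ be a segment starting at step $h$.*

*(a) We have*
$$\mathbb P\big(f_k\ge h,\ Z\text{ contains }(w,s')\mid\mathcal G_k\big)=g_k(w;P,\pi^P)\,P(w,s'),$$
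$$\mathbb E\big[\mathbf 1\{P\in\mathcal C_k\}\,g_k(w;P,\pi^P)\mid\mathcal F_k\big]=\nu_k(w).$$

*(b) On $\mathcal E$, for $k\le K-D$, every triple $x$ of $w$ and every edge $e$ of $(w,s')$ satisfy*
$$N'_{k+D}(x)\ge\frac q4\Lambda_k(w)P(w)-L,\qquad M'_{k+D}(e)\ge\frac q4\Lambda_k(w)P(w,s')-L.$$

*Proof.* The first identity in (a) is the Markov property. The second holds because $P$ has law $\Pi_k$ given $\mathcal F_k$. For (b), Lemma 2 shows that, whenever $P\in\mathcal C_j$,
$$p_j(e)\ge P(w,s')\int_{\mathcal C_j}g_j(w;P,\pi^Q)\,\Pi_j(dQ)\ge\tfrac12P(w,s')\,\nu_j(w).$$
Likewise, $p_j(x)\ge\frac12P(w)\nu_j(w)$. Now apply Lemma 1. ∎

The central step bounds the time until the whole reference trajectory is known. The delay is charged only along this one trajectory. The number of possible segments enters through a separate term that does not involve $D$.

**Lemma 4.** *Let $K_0=|\{k\le K:f_k\le H\}|$. For every integer $\ell\ge1$,*
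$$\mathbb E[K_0]\le\lceil H/\ell\rceil\big(D+321\,\kappa\,(SA)^\ell\big).$$

*Proof.* Split the steps into $J=\lceil H/\ell\rceil$ consecutive blocks of length at most $\ell$. At most $J(SA)^\ell$ segments span exactly one block.

When $f_k\le H$, let $w_k$ be the part of $Z$ in the block containing $f_k$, and let $s'_k$ be the state that follows it. Put $\lambda=8m/q$. Call such an episode *waiting* if
$$\Lambda_k(w_k)P(w_k)\ge S\lambda\quad\text{and}\quad\Lambda_k(w_k)P(w_k,s'_k)\ge\lambda,\tag{6}$$
and *searching* otherwise.

*Waiting episodes.* Suppose that $\mathcal E$ holds, $k$ is waiting and $k+D\le K$. By Lemma 3(b), in episode $k+D$ the triples of $w_k$ have counts at least $2Sm-L\ge Sm$. The edges of $(w_k,s_k')$ have counts at least $2m-L\ge m$. Hence the frontier has left this block by episode $k+D$. Each block therefore has at most $D$ waiting episodes, which gives at most $JD$ in total.

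*Searching episodes.* Fix a segment $w$ spanning a block, and consider the states $s'$ for which $(w,s')$ violates (6). The sum of $P(w,s')$ over these states is at most $S\lambda/\Lambda_k(w)$. Indeed, if the first inequality in (6) fails, the sum equals $P(w)$. Otherwise it has at most $S$ terms, each below $\lambda/\Lambda_k(w)$. The sum is also at most one.

Applying the two identities of Lemma 3(a) in turn gives
$$\mathbb P\big(P\in\mathcal C_k,\ k\text{ is searching},\ w_k=w\big)\le\mathbb E\left[\nu_k(w)\min\left\{1,\frac{S\lambda}{\Lambda_k(w)}\right\}\right].$$
Since $\nu_k=\Lambda_k-\Lambda_{k-1}$ and $\Lambda_K\le K$,
$$\sum_{k\le K}\nu_k(w)\min\left\{1,\frac{S\lambda}{\Lambda_k(w)}\right\}\le\int_0^K\min\left\{1,\frac{S\lambda}{u}\right\}du\le S\lambda(1+\log K)\le320\kappa.$$
Summing over $w$ bounds the expected number of searching episodes on $\mathcal E$ by $320\kappa J(SA)^\ell$. Finally, $\mathcal E^c$ contributes at most $K\,\mathbb P(\mathcal E^c)\le1$. ∎

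Once the reference trajectory is known, the counts along it grow linearly, in the following sense.

**Lemma 5.** *For $4D\le k\le K$, let $\mathcal B_k=\mathcal E\cap\{f_{\lceil k/2\rceil}=H+1\}$. Then*
$$Y_k:=\mathbb E\left[\mathbf 1_{\mathcal B_k}\sum_{h=1}^H\frac1{N'_k(x_h)}\right]\le\frac{32HSA}{qk}.$$

*Proof.* Let $I=\{\lceil k/2\rceil,\dots,k-D\}$, so that $|I|\ge k/4$. On $\mathcal B_k$ we have $N'_k(x_h)\ge Sm\ge L$. Lemma 3(b), applied to the segment $(x_h)$, then gives $2N'_k(x_h)\ge\frac q4\sum_{j\in I}\nu_j(x_h)$. By the inequality between arithmetic and harmonic means,
$$\frac1{N_k'(x_h)}\le\frac8{q|I|^2}\sum_{j\in I}\frac1{\nu_j(x_h)}.$$
For $j\in I$, the event $\mathcal B_k$ implies $P\in\mathcal C_j$ and $f_j\ge h$. By Lemma 3(a), each of the $SA$ triples $x$ at step $h$ satisfies
$$\mathbb P(P\in\mathcal C_j,\ f_j\ge h,\ x_h=x\mid\mathcal F_j)=\nu_j(x).$$
Thus $\nu_j(x_h)>0$ almost surely on $\mathcal B_k$, and $\mathbb E[\mathbf 1_{\mathcal B_k}/\nu_j(x_h)]\le SA$. Summing over $j$ and $h$ proves the claim. ∎

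The last ingredient bounds the regret using only the counts along the reference trajectory.

**Lemma 6.** *For $4D\le k\le K$,*
$$\rho_k\le8H\,\mathbb P(\mathcal B_k^c)+20H\sqrt{LY_k}+48H^2SL\,Y_k+\frac{4H}K.$$

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 1.* The episodes $k<4D$ contribute at most $4HD$. For the others, $\sum_k\mathbb P(\mathcal B_k^c)\le2\mathbb E[K_0]+1$. Since $\sum_kk^{-1/2}\le2\sqrt K$ and $\sum_kk^{-1}\le L$, Lemmas 5 and 6 give
$$\mathfrak{BR}_K\le4HD+16H\,\mathbb E[K_0]+12H+227\sqrt{H^3SAKL/q}+1536\,H\kappa SA.$$
Substituting Lemma 4 proves (4).

For (5), take $\ell=\max\{1,\lfloor\frac12\log_{SA}D\rfloor\}$. Then $\lceil H/\ell\rceil\le\min\{H,4J_{SA}\}$ and
$$\kappa(SA)^\ell\le\kappa SA+\kappa\sqrt D\le\kappa SA+\kappa^2+D.\qquad∎$$

The penalty in (5) is of the right order, including the base of the logarithm.

**Theorem 2 (Lower Bounds).** *Let $H\ge4$ and $\tau_k=D-1$ for all $k$.*

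*(a) There are rewards and a prior for which every algorithm has $\mathfrak{BR}_K\gtrsim H\min\{K,DJ_A\}$.*

*(b) There are rewards and a prior for which Algorithm 1 has $\mathfrak{BR}_K\gtrsim H\min\{K,DJ_{SA}\}$.*

*Proof.* Both parts use a combination lock. See Appendix A.3. ∎

### 4.2 Optimism

An optimistic algorithm keeps returning to its most promising unobserved triple until the feedback arrives. The next result shows that it can be made to do so for a constant fraction of all triples, one after another.

**Theorem 3 (Optimism).** *Let $S\ge4$, $H\ge8\max\{1,\log_AS\}$ and $\tau_k=D-1$ for all $k$. There are rewards and a prior on deterministic models with the following property. If each $\pi_k$ is greedy for (1), computed from the counters observed in episode $k$ or in an earlier episode, then*
$$\mathfrak{BR}_K\ge\frac H8\min\left\{K,\frac{HSAD}{64}\right\}.$$

This covers active updating, and lazy updating with any activity parameter.

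*Proof.* We build a tree on which optimism performs a depth-first search.

*The tree.* Reserve two absorbing states: a good one with reward one and a bad one with reward zero. Let $n=\lfloor H/2\rfloor$. At each step $h\le n$, use $t_h=\min\{A^{h-1},S-2\}$ of the other states as nodes. The root is $s_1$, and every other node is reached from exactly one triple of a node at the previous step. Call the remaining triples of the nodes *exits*.

There are $\Gamma=1+(A-1)\sum_ht_h$ exits. At least $n-\lceil\log_AS\rceil\ge H/8$ steps have $t_h=S-2\ge S/2$. Hence $\Gamma-1\ge HSA/32$.

Number the exits in the lexicographic order of their action sequences. A uniformly random exit $i^*$ leads to the good state, and the others lead to the bad state. For a node or triple $v$, let $\iota(v)$ be the smallest number of an exit at or below $v$. A triple $x$ of a node $v$ has reward
$$R(x)=1-\frac{\iota(x)-\iota(v)}\Gamma.$$
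Taking exit $i^*$ earns more than $H-1$, and taking any other earns at most $H/2$. A wrong exit therefore costs at least $H/4$.

*The order of the search.* We claim that, if the data contain no exit numbered $i$ or higher, then a greedy policy takes an exit numbered at most $i$.

Let $x$ be the triple at step $h$ on the path to exit $i$, and let $v$ be its node. We show by backward induction that
$$\tilde V(x)\ge H-h+1-\frac{i-\iota(v)}\Gamma.\tag{7}$$
If $x$ is unobserved, then $\tilde V(x)=R(x)+H-h$, and (7) follows from $\iota(x)\le i$. This case includes exit $i$ itself. If $x$ is observed, then $\hat P(\cdot|x)$ is concentrated on the next node $v'$ of the path, and $\iota(v')=\iota(x)$. Then (7) follows from $\beta\ge0$ and the induction hypothesis.

Any triple $x'$ of $v$ with a later action has $\iota(x')>i$, so it is unobserved. Its value is $H-h+1-(\iota(x')-\iota(v))/\Gamma$, which is strictly below (7). A greedy policy can therefore leave the path only through an earlier action. This proves the claim.

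*The regret.* Let $k_i$ be the first episode that takes an exit numbered at least $i$. The data behind the policy of episode $k_{i+1}$ contain no exit above $i$. By the claim, they must contain exit $i$, so $k_{i+1}\ge k_i+D$. Hence the first $(i^*-1)D$ episodes all take wrong exits. With probability at least $1/2$, we have $i^*-1\ge(\Gamma-1)/2\ge HSA/64$. ∎

Some implementations give unobserved triples the value $H-h+1$ and break ties towards the lowest action. The same proof covers them if all rewards in the tree are set to one. We make no claim for that convention combined with random tie-breaking.

### 4.3 Discussion

Table 1 compares the guarantees under a constant delay.

| Algorithm | Regret | Leading term | Delay penalty |
|---|---|---|---|
| UCBVI-BF, active (Howson et al., 2021) | Worst-case | $\sqrt{H^4SAK}$ | $H^3S^2AD$ |
| UCBVI-BF, lazy (Howson et al., 2021) | Worst-case | $\sqrt{H^3SAK}$ | $H^2SAD$ |
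| Explicit exploration (Lancewicki et al., 2022) | Worst-case | $\sqrt{H^4S^2AK}$ | $H^2SD$ |
| Delayed-PSVI (Kuang et al., 2023) | Worst-case | $\sqrt{H^4S^3A^3K}$ | $H^2S^2A^2D$ |
| Batched elimination (Yang et al., 2023) | Worst-case | $\sqrt{H^3SAK}$ | $H(H+\log\log K)D$ |
| **Algorithm 1** | Bayesian | $\sqrt{H^3SAK}$ | $\Theta(HDJ_{SA})$ |
| Optimistic value iteration (Theorem 3) | Lower bound | | $\Omega(H^2SAD)$ |
| Any algorithm (Theorem 2) | Lower bound | | $\Omega(HDJ_A)$ |

*Table 1: Logarithmic factors and lower-order terms are omitted, except that the last three penalties hide only constants.*

For a direct comparison, take $K=HSAD$ and the prior of Theorem 3. Optimism has regret of order $HK$, the largest possible. Once $D$ exceeds a fixed polynomial in $H$, $S$ and $A$, the regret of posterior sampling is smaller by a factor of order at least $SA$. As $D\to\infty$, the guaranteed factor grows to order $HSA$.

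Relative to Yang et al., our penalty loses the $\log\log K$ term and divides $H^2D$ by $\log_{SA}D$. The quantile level enters the leading term as $q^{-1/2}$ rather than $q^{-1}$. Our lower-order terms are also only polylogarithmic in $K$. The algorithm is simple: with independent Dirichlet priors, each episode needs one sample and one pass of dynamic programming.

Theorem 1 is Bayesian, whereas the earlier bounds hold for each fixed model with high probability. However, it holds for every prior, so minimax duality gives an algorithm with the same expected regret on every model (Appendix B). That argument is not constructive.

## 5 Conclusion

A base algorithm can avoid the factor $SA$ in the delay penalty without tracking its outstanding experiments. Posterior sampling pays $\Theta(HDJ_{SA})$, which is optimal up to a constant when $\log S\lesssim\log A$. Optimistic value iteration, given the same counters, can be forced to pay order $H^2SAD$.

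Our upper bound requires exact sampling from a correctly specified posterior, delays independent of the trajectories, and a fixed initial distribution. We have not optimised its lower-order terms. We leave open whether one explicit prior gives the same guarantee on every model, and whether another algorithm attains $J_A$ when $S$ is much larger than $A$.

## Appendix A: Missing Proofs

### A.1 The Posterior and Lemma 1

Let $O_k=\{i:i+\tau_i<k\}$ be the set of episodes available in episode $k$.

*The posterior.* Condition on the delays. If $i\in O_k$, then $O_i\subseteq O_k\cap\{1,\dots,i-1\}$. Under Algorithm 1, the likelihood of the trajectories $(z_i)_{i\in O_k}$ is therefore
$$\prod_{i\in O_k}\Big(\Pi_i\{Q:\pi^Q\text{ agrees with the actions of }z_i\}\prod_{e\in z_i}P(e)\Big).$$
The factors involving $\Pi_i$ depend on these trajectories but not on $P$. Hence $P$ has law $\Pi_k$ given $\mathcal F_k$ and all the delays, and so also given $\mathcal F_k$ alone. The sample $P_k$ uses fresh randomness, so it is conditionally independent of $P$.

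*The confidence sets.* Condition on $P$ and the delays. Order the episodes by $i+\tau_i$, breaking ties by index. Every episode in $O_i$ precedes episode $i$, so we may generate the trajectories in this order. In doing so, we read the successors of each triple $x$ from an independent and identically distributed sequence with law $P(\cdot|x)$.

Each $O_k$ is an initial part of this order. Thus $\hat P_k(\cdot|x)$ is the empirical law of the first $N_k'(x)\le K$ terms of the sequence for $x$.

Consider the mean of $N$ independent copies of a variable in $[0,c]$ with variance $\sigma^2$. By Bernstein's inequality, it lies within $\sigma\sqrt{2L/N}+cL/N$ of its expectation with probability at least $1-2\exp(-L)$. Apply this, for each $x$ and each $N\le K$, to the $S$ state indicators and to $V^P_{h+1}$. The total failure probability is at most $2KHSA(S+1)\exp(-L)$.

*The counts.* We follow Dann et al. (2017). Fix an edge $e$, and let $\xi_j$ indicate that $Z_j$ contains $e$ and $\tau_j<D$. By Assumption 1, $\mathbb E[\xi_j\mid\mathcal G_j]\ge q\,p_j(e)$. Therefore $\mathbb E[\exp(-\xi_j)\mid\mathcal G_j]\le\exp(-q\,p_j(e)/2)$, and
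$$\exp\Big(\sum_{j\le k}\big(q\,p_j(e)/2-\xi_j\big)\Big)$$
is a supermartingale starting at one. By Ville's inequality, it stays below $\exp(L)$ with probability at least $1-\exp(-L)$. Since $M'_{k+D}(e)\ge\sum_{j\le k}\xi_j$, the bound for $e$ follows. Triples are treated identically.

Altogether, the failure probability is at most $3KHSA(S+1)\exp(-L)\le1/K$. ∎

### A.2 Proof of Lemma 6

We compare both models with the empirical one and absorb the mismatch between their value functions, in the manner of Azar et al. (2017). See Goo and Hong (2026) for the problem without delays.

Fix $k$, and write $Q=P_k$, $\hat P=\hat P_k$, $\pi=\pi^P$ and $f=f_k$. Define
$$U=V^P,\qquad V=V^Q,\qquad W=V^{Q,\pi},\qquad G=V-W,\qquad X=|U-W|.$$
All five functions take values in $[0,H]$. Since $(P,Q)$ and $(Q,P)$ have the same law,
$$\rho_k=\mathbb E[G_1(s_1)]=\mathbb E[U_1(s_1)-W_1(s_1)]\le\mathbb E[X_1(s_1)].\tag{8}$$
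The event $\mathcal A=\{P,Q\in\mathcal C_k\}$ has probability at least $1-2/K$, because $\mathcal C_k$ is $\mathcal F_k$-measurable. We work on $\mathcal A$ until the final step.

*One step.* Let $x=(h,s,\pi_h(s))$ and $N=N'_k(x)$. The Bellman equations give $QG_{h+1}(x)\le G_h(s)$ and
$$U_h(s)-W_h(s)=\big[\hat P(U_{h+1}-W_{h+1})+(P-\hat P)U_{h+1}+(\hat P-Q)V_{h+1}+(Q-\hat P)G_{h+1}\big](x).$$
Suppose $N\ge Sm$. Apply (3) to the first and last terms and (2) to the middle terms. This gives
$$X_h(s)\le(1+\eta)PX_{h+1}(x)+\eta\,G_h(s)+\varepsilon(x),$$
where
$$\varepsilon(x)=\big(\sigma_P(x)+\sigma_Q(x)\big)\sqrt{\frac{2L}N}+\frac{12H^2SL}N\le1.$$
The last inequality uses $\sigma_P,\sigma_Q\le H/2$ and $N\ge40H^2SL$.

If $N<Sm$, set $\varepsilon(x)=0$ and note that no edge out of $x$ is known. In both cases,
$$X_h(s)\le\varepsilon(x)+\eta\,G_h(s)+(1+\eta)\sum_{s'}P(s'|x)\begin{cases}X_{h+1}(s')&\text{if }(x,s')\text{ is known},\\ H&\text{otherwise.}\end{cases}$$

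*Unrolling.* Let $\mathbb E'$ denote expectation given $\mathcal G_k$ and $Q$. Under it, $Z$ is a trajectory of $\pi$ in $P$. Since $(1+\eta)^H\le2$,
$$X_1(s_1)\le2\,\mathbb E'[\Psi]+2\eta\sum_{h=1}^H\mathbb E'\big[\mathbf 1\{h\le f\}G_h(s_h)\big],\qquad\Psi=H\mathbf 1\{f\le H\}+\sum_{h\le f\wedge H}\varepsilon(x_h).\tag{9}$$
Write $\mathbb E^{Q,\pi}$ for expectation over a trajectory of $\pi$ in $Q$. By Lemma 2, every function $\phi\ge0$ satisfies
$$\mathbb E'\big[\mathbf 1\{h\le f\}\phi(x_h)\big]\le2\,\mathbb E^{Q,\pi}[\phi(x_h)].\tag{10}$$
Iterating $QG_{h+1}\le G_h$ gives $\mathbb E^{Q,\pi}[G_h(s_h)]\le G_1(s_1)$. The second term on the right of (9) is therefore at most $4\eta H\,G_1(s_1)=G_1(s_1)/2$.

*The variances.* Let $u_h=QV_{h+1}(x_h)$. Optimality of $V$ gives $0\le u_h\le V_h(s_h)\le H$, even though $\pi$ need not be optimal in $Q$. Since $V_{H+1}=0$,
$$\begin{aligned}\mathbb E^{Q,\pi}\sum_h\sigma_Q^2(x_h)&=\mathbb E^{Q,\pi}\sum_h\big(V_{h+1}(s_{h+1})^2-u_h^2\big)\le\mathbb E^{Q,\pi}\sum_h\big(V_h(s_h)^2-u_h^2\big)\\&\le2H\,\mathbb E^{Q,\pi}\sum_h\big(V_h(s_h)-u_h\big)=2HV_1(s_1)\le2H^2.\end{aligned}$$
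The same calculation gives $\mathbb E'\sum_h\sigma_P^2(x_h)\le2H^2$. Together with (10),
$$\mathbb E'\sum_{h\le f\wedge H}\big(\sigma_P(x_h)+\sigma_Q(x_h)\big)^2\le2(2H^2+4H^2)=12H^2.$$

*Taking expectations.* We always have $\Psi\le2H$, and on $\mathcal B_k$ we have $f=H+1$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\mathbf 1_{\mathcal A}\Psi]\le2H\,\mathbb P(\mathcal B_k^c)+\sqrt{12H^2\cdot2LY_k}+12H^2SL\,Y_k.$$
Equations (8) and (9) give $\rho_k\le2H/K+2\,\mathbb E[\mathbf 1_{\mathcal A}\Psi]+\rho_k/2$. Rearranging and using $\sqrt{24}\le5$ completes the proof. ∎

### A.3 Proof of Theorem 2

Part (a) adapts the batch lower bound of Zhang et al. (2022). For part (b), we also hide the states that the lock passes through.

*The lock.* Let $n=\lfloor H/2\rfloor\ge2$. One state $\bot$ is absorbing and has no reward. Call the other states *live*. A model is specified by pairs $\theta_h=(u_h,a_h)$ of a live state and an action, for $h\le n$, with $u_1=u_{n+1}=s_1$.

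At step $h\le n$, the pair $\theta_h$ leads to $u_{h+1}$, and every other pair leads to $\bot$. After step $n$, all states are absorbing and live states have reward one. We use two priors, each making the $\theta_h$ independent.

- *First prior, with $b=A$.* Every $u_h$ equals $s_1$, each $a_h$ is uniform, and steps $h\le n$ have no reward.
- *Second prior, with $b=(S-1)(A-1)$, used only if $b>A$.* Each $a_h$ is uniform on $\{2,\dots,A\}$. For $2\le h\le n$, the state $u_h$ is independently uniform over the live states. At steps $h\le n$, action $1$ has reward $1/2$ in live states, and all other rewards are zero.

Under the second prior, a model's optimal policy takes $a_h$ in $u_h$ and action $1$ in every other live state. Say that $\pi$ *agrees* with $\theta_h$ if $\pi_h(u_h)=a_h$. The following property then holds for every algorithm under the first prior, and for Algorithm 1 under the second:

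> For $2\le h\le n$, the pair $\theta_h$ is uniform over $b$ values, and each policy played agrees with at most one of them.

An episode that enters $\bot$ has regret at least $H-n-1/2\ge H/4$.

*Progress per round.* Group the episodes into rounds of length $D$. The policies of a round depend only on feedback from earlier rounds. Let $y_r$ be the largest step $h\le n+1$ at which some episode of the first $r$ rounds is live, with $y_0=1$.

Fix the algorithm's randomness and some $y\le n$. The pairs $\theta_1,\dots,\theta_y$ determine whether $y_r=y$. On that event, they also determine the policies of round $r+1$. To have $y_{r+1}\ge y+1+j$, one of these $D$ policies must agree with all of $\theta_{y+1},\dots,\theta_{y+j}$. This has conditional probability at most $Db^{-j}$. With $\ell_b=\max\{1,\log_bD\}$, we obtain
$$\mathbb E[y_{r+1}-y_r]\le\sum_{j\ge0}\min\{1,Db^{-j}\}\le\log_bD+3\le4\ell_b.$$

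*The regret.* By Markov's inequality, $\mathbb P(y_r=n+1)\le4r\ell_b/n$. Also, each episode of the first round avoids $\bot$ with probability at most $1/b\le1/2$.

Take $r=\max\{1,\lfloor n/(8\ell_b)\rfloor\}\ge J_b/48$. Each of the first $rD$ episodes then enters $\bot$ with probability at least $1/2$, so
$$\mathfrak{BR}_K\ge\frac H8\min\left\{K,\frac{DJ_b}{48}\right\}.$$
The first prior proves (a). For (b), use the prior with $b=\max\{A,(S-1)(A-1)\}$. Then $SA\le4b\le b^3$, which gives $J_b\ge J_{SA}/3$. ∎

## Appendix B: Additional Theoretical Results

To run Algorithm 1 on an arbitrary model, let it play a fixed policy whenever the data have probability zero under the prior.

**Corollary 1.** *Fix $K$, the rewards and a delay distribution satisfying Assumption 1. Let $\mathfrak B$ be the right-hand side of (4). There is a finitely supported distribution over priors such that drawing a prior from it and running Algorithm 1 has expected regret at most $\mathfrak B+1$ on every model.*

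*Proof.* Let $F_\Pi(P)$ be the expected regret on $P$ of Algorithm 1 with prior $\Pi$. It equals $KV_1^P(s_1)$ minus a polynomial in the entries of $P$, so it is continuous. Let $\mathcal K$ be the convex hull of the functions $F_\Pi$.

The set of priors $\mu$ is convex and weakly compact. The map $(\mu,F)\mapsto\int F\,d\mu$ is affine and continuous in each argument. Sion's theorem (1958) allows the supremum and infimum of such a map to be exchanged on convex sets when one of them is compact. Hence
$$\inf_{F\in\mathcal K}\max_PF(P)=\sup_\mu\inf_{F\in\mathcal K}\int F\,d\mu\le\sup_\mu\int F_\mu\,d\mu\le\mathfrak B,$$
where the last step is Theorem 1. Any $F\in\mathcal K$ within one of the infimum gives the required distribution. ∎
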